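# Portfolio Choice in Non-linear Factor Models: Sharp Limits on the Number of Assets and the Return of the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many assets can be combined optimally when $J$ returns are unknown $\beta$-smooth functions of $d$ observed factors plus noise and $n$ periods are available. The factors may be arbitrarily weak. Relative to the infeasible Markowitz portfolio, the minimax inflation of out-of-sample quadratic loss is of order $1+\sqrt{J/n}+J/n^{1+2\beta/d}$, up to logarithms in the last term. Relative to the exact limit for linear models, unknown non-linearity costs nothing up to $J\approx n^{4\beta/d-1}$ when $\beta>d/2$. It costs a bounded factor up to $J\approx n^{4\beta/d+1}$ and an unbounded factor afterwards. In additive models $d$ is replaced by one. Composite structure does not have this effect: for $d\le4\beta$, the second threshold is unchanged even when every asset is a single neuron.

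## 1 Introduction

Equity portfolios are often built from thousands of stocks and a few hundred monthly observations. Exposures to common factors can be non-linear, and much of the systematic variation is weak relative to the noise. Neural networks do well in this environment (Gu, Kelly and Xiu, 2020). Regression theory suggests a reason: they estimate composite functions at rates that do not depend on the number of inputs (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

Caner and Daniele (2022) bring this theory to portfolios. They model each of $J$ returns as an unknown $\beta$-smooth function of $d$ observed factors, fit one network per asset on $n$ periods, and estimate the precision matrix from the fits and residuals. Their aim is better out-of-sample performance at low signal-to-noise ratio. Their main theorem requires $J=n^b$ with $b<\beta/(4(\beta+d))$, hence fewer than $n^{1/4}$ assets. They also show that $d$ leaves the rate for additive models, which they treat as special composite functions.

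Two questions remain. How many assets can such a model support? And does the dimension-free accuracy of deep networks carry over from single assets to portfolios? We study the portfolio directly and place no condition on factor strength.

Our first contribution is the minimax inflation of the out-of-sample loss over the infeasible optimum. Up to logarithms in the last term, it is of order
$$
1+\sqrt{J/n}+J/n^{1+2\beta/d}.
$$
The middle term is already present in linear models, and the last is the price of non-linearity. The bound is attained in closed form, with an error covariance matrix that is unknown and need not be sparse.

Our second contribution is a finer comparison, made economy by economy. In a linear model, the best attainable loss is an explicit function of the spectrum of signal-to-noise ratios. We ask when the same value can be reached with unknown non-linear exposures. Up to logarithms, and for $\beta>d/2$, the answer has three phases.

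| Number of assets | Worst-case loss relative to the linear limit |
|---|---|
| $J\ll n^{4\beta/d-1}$ | tends to one |
| $n^{4\beta/d-1}\le J\le n^{4\beta/d+1}$ | bounded, and bounded away from one |
| $J\gg n^{4\beta/d+1}$ | of order $J/n^{4\beta/d+1}$ |

The second threshold holds for every $\beta>0$. With three factors and $\beta=2$, the thresholds are $n^{5/3}$ and $n^{11/3}$, whereas the condition of Caner and Daniele is $J\ll n^{1/10}$.

Our third contribution concerns depth. For additive models, $d$ is replaced by one throughout. For composite models it is not. Suppose that each asset is a single neuron, so that it can be estimated at an almost parametric rate. If $d\le4\beta$, the second threshold is still $n^{4\beta/d+1}$, even with a known factor distribution. If the factor distribution is unknown and regular only at the resolution of the sample, the same holds for every $d$. These lower bounds apply to all procedures, including deep networks.

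Large-portfolio theory has mostly used linear factor models (Fan, Liao and Mincheva, 2011; Ding, Li and Zheng, 2021). Kan and Zhou (2007) quantify the cost of estimating means, and our linear limit extends the shrinkage formula familiar from their work to a general spectrum. Da, Nagel and Xiu (2024) derive the best feasible Sharpe ratio for weak alphas in a linear model. Chen, Kelly and Malamud (2025) bound the error of linear learners. To our knowledge, no minimax theory exists for portfolios with nonparametric exposures.

Several of our tools are borrowed. Negative ridge penalties are studied by Kobak, Lomond and Sanchez (2020) and Tsigler and Bartlett (2023), and maximal leverage by Bach (2013). Fan, Ke and Liao (2021) smooth a panel on covariates before its spectral analysis. Cai and Yuan (2011) identify the error caused by observing many curves at common points. Our lower bounds use the equivariant Cramér–Rao argument of Wahl (2021) and the moment matching of Lepski, Nemirovski and Spokoiny (1999). The observation that single neurons span very large linear spaces goes back to Barron (1993).

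Section 2 sets up the model and Section 3 the linear limit. Section 4 introduces two portfolio estimators. Section 5 contains the main theorem, Section 6 treats composite functions, and Section 7 concludes. All proofs are in the Appendix.

## 2 Non-linear Factor Model

### 2.1 Assumptions

We observe iid pairs $(X_i,Y_i)$, $i=1,\dots,n$, with
$$
Y_i=f(X_i)+u_i,\qquad f=(f_1,\dots,f_J)'.
$$
Here $Y_i\in\mathbb R^J$ contains excess returns and $X_i\in[0,1]^d$ has law $P$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the $L_2(P)$ norm of a function or the spectral norm of a matrix. Put
$$
\gamma:=J/n,\qquad M:=E f(X)f(X)'.
$$
Fix $C_0\ge2$ and $b>0$. The constants $c,C$ depend only on the fixed constants of the assumptions, and $n$ is always sufficiently large.

**Assumption 1.** $u_i=\Sigma_u^{1/2}\varepsilon_i$ is independent of $X_i$. The coordinates of $\varepsilon_i$ are independent, with mean zero, variance one and subgaussian norm at most $C_0$. The eigenvalues of $\Sigma_u$ lie in $[C_0^{-1},C_0]$, and $J\le n^b$.

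**Assumption 2.** $P$ has a density with values in $[C_0^{-1},C_0]$.

For $1\le t\le d$, let $\mathcal F(\beta,t)$ consist of the sums $\sum_{|I|=t}g_I(x_I)$ in which each $g_I$ has $\beta$-Hölder norm at most 2. The case $t=d$ is the general smooth model, and $t=1$ is the additive model. Set $\alpha:=\beta/t$.

**Assumption 3.** $f_j\in\mathcal F(\beta,t)$ for every $j$.

The upper bounds use Assumptions 2 and 3 only through the following lemma.

**Lemma 1.** *Under Assumptions 2 and 3, for every $K\ge C$ there is a linear space $\mathcal S$ of dimension at most $K$, containing the constants, and a decomposition $f=\bar f+r$ with all $\bar f_j\in\mathcal S$, such that*
$$
\|h\|_\infty^2\le C_1K\|h\|^2\ \ (h\in\mathcal S),\qquad \sup_x|r(x)|^2\le\eta,\qquad \sup_x|f(x)|^2\le C_1J, \tag{1}
$$
*where $\eta=CJK^{-2\alpha}$. Moreover, with $\tau=\eta/K$,*
$$
\sup_x f(x)'(M+\tau I)^{-1}f(x)\le CK. \tag{2}
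$$
*The same holds for $\Sigma_u^{-1/2}f$ in place of $f$.*

### 2.2 Portfolio Loss

A position $w\in\mathbb R^J$ is evaluated on a new observation by
$$
L(w):=E(1-w'Y)^2=\|1-w'f\|^2+w'\Sigma_uw .
$$
This is the regression form of the Markowitz problem (Britten-Jones, 1999). If $SR(w)$ is the Sharpe ratio, then $L(w)\ge1/(1+SR(w)^2)$, with equality at the best scale of $w$. An upper bound on the loss therefore guarantees a Sharpe ratio. Our lower bounds are stated for the loss.

A *rule* $\hat w$ is any measurable function of the sample. If $|w|^2>C_0$, then $L(w)>1=L(0)$. We set every rule to zero in that case, which never increases its loss, and also when its formula is undefined.

## 3 Signal-to-Noise Ratio and the Linear Limit

Define $H:L_2(P)\to\mathbb R^J$ by $Hc=E[f(X)c(X)]$, so that $H^*w=w'f$ and $HH^*=M$. Put $T:=H^*\Sigma_u^{-1}H$. Let $\lambda_1\ge\dots\ge\lambda_J$ be the eigenvalues of $\Sigma_u^{-1}M$. They are the signal-to-noise ratios of the model, and the nonzero ones are the nonzero eigenvalues of $T$.

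With $1$ denoting the constant function, define
$$
L_s:=\langle1,\ell_s(T)1\rangle,\qquad \ell_s(\lambda):=\Big(1+\frac{\lambda^2}{\lambda+s}\Big)^{-1}\ \ (s>0),\qquad \ell_0(\lambda):=\frac1{1+\lambda}.
$$

**Lemma 2.** *(i) $L_0=\min_wL(w)$, and $L_s=\min_c\{L(\Sigma_u^{-1}Hc)+s\|c\|^2\}$ for $s>0$.*

*(ii) For $0<s\le s'$,*
$$
L_0\le L_s\le L_{s'}\le\min\{s'/s,\ 1+s'-s\}\,L_s,\qquad L_s\le(1+\sqrt s)L_0 .
$$

We call $L_\gamma$ the *linear limit*. It is the infeasible loss $L_0$ with each $\lambda$ replaced by $\lambda^2/(\lambda+J/n)$.

For an orthogonal matrix $O$, the economy with exposures $f^O:=\Sigma_u^{1/2}O\Sigma_u^{-1/2}f$ has the same operator $T$ as $f$. No rule can do appreciably better than $L_\gamma$ on all of these economies.

**Theorem 1.** *Let the errors be Gaussian and $f$ bounded. For every rule, even one that knows $P$, $\Sigma_u$ and $T$, and for every $1\le m<J$,*
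$$
\sup_O E_{f^O}L(\hat w)\ \ge\ \frac{1-m/J}{1+\lambda_m}\,L_\gamma .
$$

**Remarks on Theorem 1.**

1. Lemma 1 and Weyl's inequality give $\lambda_{2K}\le CJK^{-1-2\alpha}$. With $m\asymp J^{1/(1+\alpha)}$, the factor in front of $L_\gamma$ tends to one as $J\to\infty$.

2. Theorem 3 below shows that $L_\gamma$ is attained in linear models, which explains its name.

3. For $\gamma\ge1$, a direction contributes little unless $\lambda$ is at least of order $\sqrt\gamma$. This is the critical scale known from weak factor theory (Onatski, 2012).

## 4 Portfolio Estimators

Let
$$
A:=n^{-1/2}(Y_1,\dots,Y_n),\qquad G:=A'A,\qquad e:=n^{-1/2}(1,\dots,1)'\in\mathbb R^n .
$$
Both estimators first remove the contribution of the errors from the $n\times n$ matrix $G$.

### 4.1 An Estimator Based on Returns Only

For $\rho>0$ define
$$
\hat w_\rho:=A\big(G-\mathrm{Eigmin}(G)\,I+\rho I\big)^{-1}e .
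$$
This is a ridge Markowitz portfolio whose penalty can be negative. Let $L_s^\circ$ be $L_s$ computed with $I$ in place of $\Sigma_u$.

**Theorem 2.** *There are constants $c_1,C_2,C>0$ with the following property. Let Assumption 1 hold, let $\sup_x|f(x)|^2\le C_1J$, and suppose that for some $\tau>0$*
$$
\sup_xf(x)'(M+\tau I)^{-1}f(x)\le c_1n/\log n. \tag{3}
$$
*Then for every $\rho\ge C_2(1+\sqrt\gamma+\tau)$,*
$$
EL(\hat w_\rho)\le CL^\circ_{\rho^2}.
$$

### 4.2 An Estimator That Uses the Factors

Let $\mathcal S$ be a space of functions of the factors, and let $\hat\Sigma_u$ be a matrix that is fixed or computed from other data. Form $A$ and $G$ from the standardized returns $\hat\Sigma_u^{-1/2}Y_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(h(X_i))_{i\le n}:h\in\mathcal S\}$. Define
$$
\hat\gamma:=\frac{\operatorname{tr}((I-\Pi)G)}{\operatorname{tr}(I-\Pi)},\qquad \hat T:=\Pi(G-\hat\gamma I)\Pi,\qquad
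\hat w_{\mathcal S}:=\hat\Sigma_u^{-1/2}A\,\hat T(\hat T^2+\hat T+sI)^{-1}e .
$$

**Theorem 3.** *Let Assumption 1 hold. Let $\mathcal S$ contain the constants, have dimension at most $K$ and satisfy (1) for some $\eta$. Let $\|\hat\Sigma_u-\Sigma_u\|\le\zeta$. Suppose that $K/\log n\to\infty$, $K\log n/n\to0$ and*
$$
\delta_n:=\frac Kn+\frac{\eta}{1+\sqrt\gamma}+\zeta^2(1+\sqrt\gamma)\to0 .
$$
*Then, with $s=\gamma+\sqrt{\delta_n}$ and uniformly over all such economies,*
$$
EL(\hat w_{\mathcal S})\le(1+o(1))L_\gamma .
$$

**Remarks on Theorem 3.**

1. The bound is relative, so it remains informative when the Sharpe ratio diverges. No eigenvalue gap is needed.

2. In a linear model, take the affine functions as $\mathcal S$, with $K=\sqrt n$ and $\eta=0$. For known $\Sigma_u$, the limit $L_\gamma$ is then attained for every polynomial $J$.

3. One may compute $\hat\Sigma_u$ on an initial block of $o(n)$ periods, for example by thresholding network residuals as in Caner and Daniele (2022). The theorem applies conditionally on that block whenever $\hat\Sigma_u$ has the stated accuracy.

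## 5 Main Theorem

Define the minimax ratios
$$
\mathcal R_0:=\inf_{\hat w}\sup\frac{EL(\hat w)}{L_0},\qquad \mathcal R_\gamma:=\inf_{\hat w}\sup\frac{EL(\hat w)}{L_\gamma}.
$$
The suprema run over all economies satisfying Assumptions 1–3. In $\mathcal R_0$, the rule knows only the constants of the assumptions. In $\mathcal R_\gamma$, it may also use $\Sigma_u$, which isolates the cost of the unknown functional form.

**Theorem 4.** *Let $\alpha=\beta/t$.*

*(i)*
$$
c\Big(1+\sqrt{\frac Jn}+\frac J{n^{1+2\alpha}}\Big)\le\mathcal R_0\le C\Big(1+\sqrt{\frac Jn}+\frac{J(\log n)^{1+2\alpha}}{n^{1+2\alpha}}\Big).
$$

*(ii)*
$$
c\Big(1+\frac J{n^{1+4\alpha}}\Big)\le\mathcal R_\gamma\le C\Big(1+\frac{J(\log n)^{2+4\alpha}}{n^{1+4\alpha}}\Big).
$$

*(iii) Let $\alpha>1/2$. If $J=o\big(n^{4\alpha-1}/(\log n)^{4\alpha}\big)$, then $\mathcal R_\gamma\to1$. If $J\ge n^{4\alpha-1}$, then $\mathcal R_\gamma\ge1+c$.*

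*All lower bounds hold even if it is known that $P$ is uniform and $u_i\sim N(0,I)$.*

**Remarks on Theorem 4.**

1. The two thresholds have a common origin. The part of $f$ that varies faster than the spacing of the sample can have total strength $Jn^{-2\alpha}$. If it lies in one direction, it reaches the critical scale $\sqrt{J/n}$ at $J=n^{4\alpha-1}$. That direction then behaves like a latent factor, although $X$ is observed. If it is spread over order $n$ directions, each reaches the critical scale at $J=n^{4\alpha+1}$. There are then more risks worth hedging than observations.

2. Below the second threshold, up to logarithms, $\rho\asymp1+\sqrt{J/n}$ is a valid choice in Theorem 2. The optimal order is thus reached without using the factors or knowing $\beta$. In this range, modelling the exposures can improve the minimax ratios only by a constant factor.

3. The regression rate $n^{-2\beta/(2\beta+t)}$ does not appear. A portfolio averages out estimation noise across assets. It cannot average out the fact that all assets are observed at the same $n$ factor values.

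## 6 Additive and Composite Non-linear Factor Models

For additive models, Theorem 4 gives the thresholds $n^{4\beta-1}$ and $n^{4\beta+1}$, whatever the number of factors. Regression theory would suggest the same for single-index models and for other compositions of low-dimensional functions. We show that this fails.

Consider the single neurons
$$
\mathcal N_\beta:=\big\{a_0+a_1\cos(\omega'x+a_2):\ |a_0|\le1,\ |a_1|(1+|\omega|)^\beta\le c_\beta\big\},
$$
where $c_\beta>0$ is so small that $\mathcal N_\beta\subset\mathcal F(\beta,d)$. Each member is a univariate $\beta$-Hölder function of a normalized linear index. Up to the radius, $\mathcal N_\beta$ therefore lies in every composite class that can form a linear index of all factors and apply a $\beta$-smooth link to it. Its metric entropy is logarithmic, so least squares estimates each member with squared error of order $1/n$, up to logarithms.

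Write $\mathcal R_0(\mathcal F)$ and $\mathcal R_\gamma(\mathcal F)$ for the ratios with $\mathcal F$ in Assumption 3. We also consider a weaker form of Assumption 2.

**Assumption W.2.** $C_0^{-1}\operatorname{vol}(Q)\le P(Q)\le C_0\operatorname{vol}(Q)$ for all cubes $Q\subset[0,1]^d$ with sides parallel to the axes and volume at least $1/n$.

**Theorem 5.** *Let $\mathcal N_\beta\subset\mathcal F\subset\mathcal F(\beta,d)$.*

*(i) Let $J=\lfloor n^b\rfloor$. If $b<1+4\beta/d$, then $\mathcal R_\gamma(\mathcal F)$ is bounded. If $b>\max\{2,\,1+4\beta/d\}$, then $\mathcal R_\gamma(\mathcal F)\ge cn^\delta$ for some $\delta>0$, even if $P$ is known to be uniform.*

*(ii) If Assumption W.2 replaces Assumption 2, then parts (i) and (ii) of Theorem 4 hold for $\mathcal F$ with $\alpha=\beta/d$, for all $\beta$ and $d$.*

**Remarks on Theorem 5.**

1. For $d\le4\beta$, part (i) shows that single neurons have the same critical exponent as arbitrary smooth functions. With $d=8$ and $\beta=2$, the threshold is $n^9$ for additive models and $n^2$ for single-index models. Yet the two models have the same regression rate.

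2. A portfolio of additive functions is additive, whereas a portfolio of neurons is a general function of $d$ variables. The additive model escapes the curse of dimensionality because it is closed under linear combinations.

3. The laws used in part (ii) are discrete. For them, the terms involving $\alpha$ are unavoidable even when $f$ is known exactly.

4. For known $P$ and $d>4\beta$, part (i) only places the critical exponent between $1+4\beta/d$ and $2$. We do not determine it, nor the order of $\mathcal R_0(\mathcal N_\beta)$ for known $P$.

## 7 Conclusions

A sufficiently smooth non-linear factor model supports far more assets than periods, at any signal-to-noise ratio. Its functional form is free up to about $n^{4\beta/d-1}$ assets and costs a bounded factor up to about $n^{4\beta/d+1}$ assets. Both exponents are sharp, and both are reached by closed-form portfolios. Additivity removes $d$ from these exponents, while composite structure alone leaves it in the second. Dimension-free guarantees for deep networks on single assets therefore do not imply the corresponding guarantees for large portfolios.

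# Appendix

## A Proofs

We use two standard inequalities.

* **Hanson–Wright** (Rudelson and Vershynin, 2013). Let $\xi$ have independent, centered, unit-variance coordinates of bounded subgaussian norm. Then $|\xi'B\xi-\operatorname{tr}B|\le C(\sqrt x\|B\|_F+x\|B\|)$ with probability at least $1-2e^{-x}$.
* **Matrix Chernoff** (Tropp, 2012). Consider $n$ iid positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $R$. For $\delta\le1$, their average is within $\delta$ of $I$ with probability at least $1-2pe^{-\delta^2n/(3R)}$.

Every rule has $L(\hat w)\le CJ$. Also, $L_0\ge(1+C_0|Ef|^2)^{-1}\ge c/J$, and likewise for $L_0^\circ$. Events of probability $o(J^{-2})$ therefore contribute $o(L_0)$ to the expected loss. We call them *negligible*.

Write $A=F+U$, where $F$ and $U$ have columns $f(X_i)/\sqrt n$ and $u_i/\sqrt n$. Put $\bar\gamma:=\operatorname{tr}\Sigma_u/n$. For a projection $V$, write $V^\perp=I-V$.

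**Lemma A.1.** *Let $\mathcal E=(\varepsilon_1,\dots,\varepsilon_n)$, let $B$ be a fixed matrix, and let $\Pi$ be a fixed projection of rank at most $k$. With probability at least $1-2e^{-k}$,*
$$
\big\|\Pi\mathcal E'B'B\mathcal E\Pi-\|B\|_F^2\Pi\big\|\le C\big(\sqrt k\,\|B\|\|B\|_F+k\|B\|^2\big).
$$

**Proof of Lemma A.1.** For a unit vector $c$, the coordinates of $\mathcal Ec$ are independent, standardized and subgaussian. Apply Hanson–Wright with $x=4k$ on a $1/4$-net of the unit sphere in the range of $\Pi$. Such a net needs at most $9^k$ points. **Q.E.D.**

**Proof of Lemma 1.** Divide each axis into $m$ equal intervals, with $m\asymp K^{1/t}$. Let $\bar f_j$ be the Lebesgue-orthogonal projection of $f_j$ onto the tensor-product piecewise polynomials of degree at most $\beta$ in each variable. This projection is local, is bounded in the supremum norm and reproduces polynomials. Hence $\|f_j-\bar f_j\|_\infty\le Cm^{-\beta}$.

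The projection maps functions of $x_I$ to functions of $x_I$. So $\bar f_j$ lies in the space $\mathcal S$ of sums of piecewise polynomials in $t$ variables, whose dimension is at most $Cm^t\le K$. The ANOVA components of $h\in\mathcal S$ are Lebesgue-orthogonal piecewise polynomials in at most $t$ variables. Each satisfies $\|h_I\|_\infty^2\le Cm^t\int h_I^2$. With Assumption 2, this proves (1).

Assumption 2 also gives $\|w'\bar f\|\le C_0\|w'f\|$ for all $w$. Therefore
$$
(w'f(x))^2\le CK\|w'f\|^2+2\eta|w|^2\le CK\,w'(M+\tau I)w,
$$
which is (2). Multiplying $f$, $\bar f$ and $r$ by $\Sigma_u^{-1/2}$ changes only the constants. **Q.E.D.**

**Proof of Lemma 2.** By Woodbury's identity,
$$
\min_wL(w)=1-\langle1,H^*(M+\Sigma_u)^{-1}H1\rangle=L_0 .
$$
Next, $L(\Sigma_u^{-1}Hc)=\|1-Tc\|^2+\langle c,Tc\rangle$. The penalized minimum is attained at $c=T(T^2+T+s)^{-1}1$ and equals $L_s$.

For (ii), $q_s:=\lambda^2/(\lambda+s)$ satisfies $\max\{(s/s')q_s,\ q_s-(s'-s)\}\le q_{s'}\le q_s\le\lambda$. Finally,
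$$
\frac{\ell_s(\lambda)}{\ell_0(\lambda)}=1+\frac{s\lambda}{\lambda^2+\lambda+s}\le1+\sqrt s .
$$
**Q.E.D.**

**Proof of Theorem 1.** Standardize so that $\Sigma_u=I$, and use coordinates in which $M$ is diagonal. Let $\mathbf X,\mathbf Y$ denote the sample and define
$$
\tilde w(\mathbf X,\mathbf Y):=\int O'\hat w(\mathbf X,O\mathbf Y)\,dO,
$$
where $dO$ is Haar measure. By convexity, $E_fL(\tilde w)\le\sup_OE_{Of}L(\hat w)$. The rule $\tilde w$ is equivariant, so $E_{Of}\tilde w=O\bar w$ with $\bar w:=E_f\tilde w$.

Let $W_{kl}=e_ke_l'-e_le_k'$ for $k<l$, and differentiate along $O=\exp(hW_{kl})$ at $h=0$. This is allowed because $\tilde w$ and $f$ are bounded. We obtain
$$
E_f[\tilde wS_{kl}]=W_{kl}\bar w,\qquad S_{kl}:=\sum_iu_i'W_{kl}f(X_i).
$$
The scores $S_{kl}$ are centered and uncorrelated, with variances $n(\lambda_k+\lambda_l)$. Put $\gamma'=(J-m)/n$. Bessel's inequality, over the pairs with positive variance, gives
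$$
E|\tilde w-\bar w|^2\ge\sum_{k<l}\frac{\bar w_k^2+\bar w_l^2}{n(\lambda_k+\lambda_l)}\ge\gamma'\sum_{k:\lambda_k>0}\frac{\bar w_k^2}{\lambda_k+\lambda_m}.
$$

For $\lambda_k>0$, the function $f_k/\sqrt{\lambda_k}$ is a unit eigenfunction of $T$. Let $g_k$ be its inner product with $1$. Since $EL(\tilde w)\ge L(\bar w)+E|\tilde w-\bar w|^2$, this direction contributes at least
$$
\min_y\Big\{(g_k-\sqrt{\lambda_k}y)^2+y^2+\frac{\gamma'y^2}{\lambda_k+\lambda_m}\Big\}=g_k^2\Big(1+\frac{\lambda_k(\lambda_k+\lambda_m)}{\lambda_k+\lambda_m+\gamma'}\Big)^{-1}.
$$
The last fraction is at most $\lambda_m+(\gamma/\gamma')\lambda_k^2/(\lambda_k+\gamma)$. So the contribution is at least $g_k^2\ell_\gamma(\lambda_k)\gamma'/(\gamma(1+\lambda_m))$. The component of $1$ in the kernel of $T$ contributes its full squared norm. Summing proves the claim. **Q.E.D.**

**Proof of Theorem 2.**

**Step 1.** Let $Q$ project onto the eigenvectors of $M$ with eigenvalues above $\tau$. The right side of (3) is at most $n/4$. Hence $\operatorname{tr}M(M+\tau I)^{-1}\le n/4$, and
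$$
\operatorname{rank}Q\le n/2,\qquad \sup_x|Q^\perp f(x)|^2\le\tau n/2 .
$$
The kernel of $QF$ has dimension at least $n/2$, and $\|Q^\perp F\|_F^2\le\tau n/2$. Thus $\mathrm{Eigmin}(F'F)\le\tau$.

Let $V$ project onto the sum of the ranges of $F$ and $Q$. It depends only on the factors and has rank at most $2n$. Moreover, $\|M^{1/2}V^\perp\|^2\le\tau$ and $\|M^{1/2}V^\perp\|_F^2\le\tau n$. Put $\tilde F=F+VU$ and $\Xi=V^\perp U$, so that
$$
A=\tilde F+\Xi,\qquad G=\tilde F'\tilde F+\Xi'\Xi .
$$
Apply Lemma A.1 conditionally on the factors, with $k=n$. Outside a negligible event,
$$
\|VU\|\le C,\qquad\|\Xi'\Xi-\bar\gamma I\|\le C(1+\sqrt\gamma),\qquad\|M^{1/2}\Xi\|^2\le C\tau. \tag{A.1}
$$
It follows that $|\mathrm{Eigmin}(G)-\bar\gamma|\le C(1+\sqrt\gamma+\tau)$. For $C_2$ large,
$$
G-\mathrm{Eigmin}(G)I=\tilde F'\tilde F+D,\qquad\|D\|\le\rho/2. \tag{A.2}
$$

Apply the Chernoff bound to $f(X_i)f(X_i)'+\tau I$, standardized by its mean $M+\tau I$. For $c_1$ small, it gives $FF'+\tau I\succeq(M+\tau I)/2$ outside a negligible event. With $\|VU\|\le C$, we conclude that
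$$
\Omega:=\tilde F\tilde F'+\rho I\succeq c(M+\rho I). \tag{A.3}
$$

**Step 2.** Let $c_0=(H^*H+\rho)^{-1}1$ and $w_0=Hc_0$. Then $1-w_0'f=\rho c_0$. Since $\rho\ge1$, we have $(\rho^2+\lambda)/(\lambda+\rho)^2\le\ell_{\rho^2}(\lambda)$, and so $\rho^2\|c_0\|^2+|w_0|^2\le L^\circ_{\rho^2}$. Hence
$$
Z:=|e-F'w_0|+|w_0|+\rho\|c_0\|\quad\text{satisfies}\quad EZ^2\le CL^\circ_{\rho^2}.
$$
By (A.1), $r_0:=e-\tilde F'w_0$ has $|r_0|\le CZ$. By (A.3), $|\Omega^{-1/2}w_0|\le C\|c_0\|$.

**Step 3.** By (A.2), $\hat w_\rho=A\hat c$, where
$$
(\tilde F'\tilde F+\rho I)\hat c=\tilde F'w_0+r_0-D\hat c. \tag{A.4}
$$
We have $(\tilde F'\tilde F+\rho I)^{-1}\tilde F'=\tilde F'\Omega^{-1}$ and $\|\tilde F'\Omega^{-1/2}\|\le1$. Thus $|\hat c|\le C\|c_0\|+|r_0|/\rho+|\hat c|/2$, which gives $\rho|\hat c|\le CZ$.

Multiplying (A.4) by $\tilde F$ yields
$$
\Omega(\tilde F\hat c-w_0)=\tilde F(r_0-D\hat c)-\rho w_0 ,
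$$
so $|\Omega^{1/2}(\tilde F\hat c-w_0)|\le CZ$. By (A.1),
$$
|(M+I)^{1/2}\Xi\hat c|^2\le C(\tau+1+\gamma)|\hat c|^2\le CZ^2 .
$$
Now $\hat w_\rho=w_0+(\tilde F\hat c-w_0)+\Xi\hat c$. With (A.3), the last two bounds give $L(\hat w_\rho)\le CZ^2$. Taking expectations finishes the proof. **Q.E.D.**

**Proof of Theorem 3.** Standardizing by $\hat\Sigma_u$ leaves $T$ and all portfolio returns unchanged, and it changes $\eta$ by a constant factor. So we may assume that $\hat\Sigma_u=I$ and $\|\Sigma_u-I\|\le C\zeta$. The errors remain bounded linear images of the $\varepsilon_i$.

Put $\eta'=\eta+K/n$. The choice of $s$ gives
$$
\eta'+\sqrt{\gamma K/n}=o(\min\{s,\sqrt s\}),\qquad\zeta^2(1+\sqrt s)=o(1). \tag{A.5}
$$
By Lemma 2, it suffices to prove the bound with $L_s$ in place of $L_\gamma$.

**Step 1.** Write $\iota h=(h(X_i)/\sqrt n)_{i\le n}$. All claims in this step hold outside a negligible event. By (1) and the Chernoff bound,
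$$
|\iota h|=(1+o(1))\|h\|\quad\text{uniformly over }h\in\mathcal S. \tag{A.6}
$$
Let $V$ project onto the span of the values of $\bar f$ and the range of $F\Pi$. Its rank is at most $2K$, and $\|M^{1/2}V^\perp\|_F^2=E|V^\perp r(X)|^2\le\eta$. Put $\tilde F=(F+VU)\Pi$ and $\Xi=V^\perp U\Pi$. These matrices have orthogonal ranges and sum to $A\Pi$. Lemma A.1 gives
$$
\|VU\Pi\|^2\le \frac{CK}n,\qquad\|\Xi'\Xi-\bar\gamma\Pi\|\le C\Big(\sqrt{\frac{\gamma K}n}+\frac Kn\Big),\qquad\|M^{1/2}\Xi\|^2\le C\eta. \tag{A.7}
$$

Next, expand $\operatorname{tr}(\Pi^\perp G)=\|F\Pi^\perp+U\Pi^\perp\|_F^2$. The first square is at most $\eta$. The cross term is at most $C\sqrt{\eta K/n}$ in absolute value, by the subgaussian tail bound. The second square is within $C(\sqrt{\gamma K}+K/n)$ of $\bar\gamma\operatorname{tr}\Pi^\perp$, by Hanson–Wright. Hence $|\hat\gamma-\bar\gamma|\le C(\eta'+\sqrt{\gamma K})/n$. With (A.5) and (A.7),
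$$
\|\hat T-\tilde F'\tilde F\|=o(\min\{s,\sqrt s\}),\qquad\|\Xi\|^2\le(1+o(1))s. \tag{A.8}
$$

The rule is $A\hat c$, where $\hat c$ lies in the range of $\Pi$ and minimizes $|e-\hat Tc|^2+c'\hat Tc+s|c|^2$. By (A.8), this criterion equals $(1+o(1))\Phi(c)$ uniformly in $c$, where
$$
\Phi(c):=|e-\tilde F'\tilde Fc|^2+|\tilde Fc|^2+s|c|^2 .
$$

**Step 2.** Let $c_*$ attain the minimum in Lemma 2(i), and put $w_*=\Sigma_u^{-1}Hc_*$. Write $1-w_*'f=h_1+h_2$ with $h_1\in\mathcal S$ and $h_2\perp\mathcal S$. Then
$$
L_s=\|h_1\|^2+\|h_2\|^2+w_*'\Sigma_uw_*+s\|c_*\|^2 .
$$
Let $\nu=|\Pi\iota h_2|$ and $Z=\sqrt{L_s}+\nu$. For an orthonormal basis $(\psi_k)$ of $\mathcal S$, (A.6) gives
$$
\nu^2\le2\sum_k\Big(\frac1n\sum_i\psi_k(X_i)h_2(X_i)\Big)^2. \tag{A.9}
$$
By (1), the right side has expectation at most $CK\|h_2\|^2/n=o(L_s)$.

For $v\in\mathbb R^J$, put $h^v=h_1-v'\bar f\in\mathcal S$. Then
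$$
1-(w_*+v)'f=h^v+h_2-v'r. \tag{A.10}
$$
Applying $\Pi\iota$ and using (A.7),
$$
|e-\tilde F'(w_*+v)-\iota h^v|\le\nu+C\sqrt{\eta'}\,|v|+o(Z). \tag{A.11}
$$

**Step 3.** We construct a vector at which $\Phi$ is small. By (A.6), there is a vector $c^{(1)}$ in the range of $\Pi$ with $(\iota h)'c^{(1)}=\langle h,c_*\rangle$ for all $h\in\mathcal S$, and $|c^{(1)}|\le(1+o(1))\|c_*\|$. Only $r$ contributes to $Fc^{(1)}-Hc_*$. Hence $z:=w_*-\tilde Fc^{(1)}$ satisfies
$$
|z|\le C\zeta|w_*|+C\sqrt{\eta'}\|c_*\| .
$$
By (A.5), $(1+\sqrt s)|z|^2=o(L_s)$.

The error $z$ may load on strong factors, so we hedge it. Put $\Omega=\tilde F\tilde F'+\sqrt sI$ and
$$
c^{(2)}=c^{(1)}+\tilde F'\Omega^{-1}z,\qquad v_2=\tilde Fc^{(2)}-w_*=-\sqrt s\,\Omega^{-1}z .
$$
Since $\|\tilde F'\Omega^{-1}\|^2\le1/\sqrt s$,
$$
s|c^{(2)}-c^{(1)}|^2+|v_2|^2+|\tilde F'v_2|^2\le(1+2\sqrt s)|z|^2=o(L_s).
$$
Combine this with (A.11) at $v=0$ and the triangle inequality. We obtain
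$$
\big(\Phi(c)+\|h_2\|^2\big)^{1/2}\le(1+o(1))Z \tag{A.12}
$$
for $c=c^{(2)}$. By Step 1, the same holds for $c=\hat c$.

**Step 4.** Let $\Delta=\hat c-c^{(2)}$. By (A.12),
$$
|\tilde F\Delta|^2\le|\tilde F'\tilde F\Delta|\,|\Delta|\le CZ^2/\sqrt s .
$$
By (A.5), $\hat v:=\tilde F\hat c-w_*=\tilde F\Delta+v_2$ therefore satisfies $\eta'|\hat v|^2=o(Z^2)$. Now (A.6) and (A.11) give
$$
\|h^{\hat v}\|\le|e-\tilde F'\tilde F\hat c|+\nu+o(Z).
$$
We have $\hat w_{\mathcal S}=w_*+\hat v+\Xi\hat c$, and $|M^{1/2}\Xi\hat c|=o(Z)$ by (A.5) and (A.7). So (A.10) and (A.8) yield
$$
\|1-\hat w_{\mathcal S}'f\|\le(\|h^{\hat v}\|^2+\|h_2\|^2)^{1/2}+o(Z),\qquad \hat w_{\mathcal S}'\Sigma_u\hat w_{\mathcal S}\le(1+o(1))(|\tilde F\hat c|^2+s|\hat c|^2).
$$
With (A.12), this gives $\sqrt{L(\hat w_{\mathcal S})}\le(1+o(1))\sqrt{L_s}+3\nu$. Square, take expectations and use (A.9). **Q.E.D.**

**Proof of Theorem 4.**

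**Step 1. Upper bounds.** Take $K=cn/\log n$ in Lemma 1. Then (3) holds with $\tau=CJ(\log n/n)^{1+2\alpha}$. Put $\rho=C_2(1+\sqrt\gamma+\tau)$. Theorem 2 and Lemma 2 give $EL(\hat w_\rho)\le C\rho L_0^\circ\le C\rho L_0$, which is the upper bound in (i).

For (ii), apply Theorem 2 to the returns $\Sigma_u^{-1/2}Y_i$. By Lemma 2,
$$
L_{\rho^2}\le\frac{\rho^2}{1+\gamma}L_{1+\gamma}\le C(1+\tau^2/\gamma)L_\gamma .
$$

For (iii), choose $K\ge\sqrt n$ with $K=o(n/\log n)$ and $nJ=o(K^{4\alpha})$. Then $\eta=o(\sqrt\gamma)$, and Theorem 3 applies with $\zeta=0$.

**Step 2. Setup for the lower bounds.** Taking $f=0$ shows that both ratios are at least one. This proves the lower bounds in (i) and (ii) when $J\le Cn$.

Let $P$ be uniform and $u_i\sim N(0,I)$. Divide the cube of the first $t$ coordinates into $N$ equal subcubes, with $2n\le N\le Cn$. Fix a smooth function $\varphi$ supported in $(0,1)^t$ with $\int\varphi=0$ and $\int\varphi^2=1$. Let $\varphi_k$ be its copy of the same height on cell $k$, so that $\|\varphi_k\|^2=1/N$.

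For $\theta\in\{-1,1\}^N$, put $g_\theta=\sum_k\theta_k\varphi_k$. If $|a|\le c_3n^{-\alpha}$ for a small constant $c_3$, then $ag_\theta$ and $a(1+g_\theta)$ lie in $\mathcal F(\beta,t)$. We give $\theta$ the uniform prior.

**Step 3. The second threshold.** Let $J_1$ be the largest power of two with $J_1\le J/2$. We may assume $J_1\ge N$. A Hadamard matrix provides $h_1,\dots,h_{J_1}\in\{-1,1\}^N$ with $\sum_jh_jh_j'=J_1I$. Put $a=c_3n^{-\alpha}$. Give $J_1$ assets the exposure $a(1+g_\theta)$, give $J_1$ further assets the exposures $ag_{h_j}$, and give the rest exposure zero.

The span of $1,\varphi_1,\dots,\varphi_N$ is invariant under $T$. For $c=c_0+c^\perp$ in this span, with $c_0$ constant and $c^\perp$ of mean zero,
$$
\langle c,Tc\rangle=J_1a^2\big\{(c_0+\langle g_\theta,c^\perp\rangle)^2+\|c^\perp\|^2/N\big\}\ge\lambda\|c\|^2,\qquad\lambda:=\frac{J_1a^2}{3N}\asymp\frac J{n^{1+2\alpha}}.
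$$
Since $\lambda\le\gamma$, we get $L_0\le1/\lambda$ and $L_\gamma\le2\gamma/\lambda^2$.

For any rule,
$$
L(\hat w)\ge(1-x)^2+\frac1N\sum_k(x\theta_k+y_k)^2,
$$
where $x$ and $y_k$ are functions of $\hat w$ alone. At least half of the cells contain no $X_i$, and for these cells $\theta_k$ is uniform given the data. The Bayes risk is therefore at least $\min_x\{(1-x)^2+x^2/2\}=1/3$. Hence $\mathcal R_0\ge\lambda/3$ and $\mathcal R_\gamma\ge\lambda^2/(6\gamma)\ge cJ/n^{1+4\alpha}$.

**Step 4. The first threshold.** Let $J\ge\max\{n,n^{4\alpha-1}\}$. For a small constant $\kappa$, put $a^2=\kappa(nJ)^{-1/2}$. Then $a\le c_3n^{-\alpha}$ and $na^2\le\kappa$. Let $f_j=a\xi_j(1+g_\theta)$, where the $\xi_j$ are further independent random signs.

The operator $T$ has rank one, with eigenvalue $2\kappa\sqrt\gamma$ and eigenfunction $(1+g_\theta)/\sqrt2$. Therefore
$$
L_\gamma\le1-\frac{2\kappa^2}{1+2\kappa+4\kappa^2}. \tag{A.13}
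$$
On the other hand, $L(w)\ge1-2aw'\xi+|w|^2$. So the Bayes risk is at least $1-Ja^2E\bar\xi^2$, where $\bar\xi$ is the posterior mean of $\xi_1$.

Let $\psi=(1+g_\theta(X_i))_{i\le n}$, so that $a^2|\psi|^2\le C\kappa$. Let $\pi$ be the posterior given the factors and the returns of assets $2,\dots,J$. With $\phi$ the standard normal density on $\mathbb R^n$, put $p_\pm=E_\pi\phi(\cdot\mp a\psi)$. Then $p_++p_-\ge2e^{-C\kappa}\phi$. The conditional second moment of $\bar\xi$ is
$$
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le e^{C\kappa}E_{\pi\otimes\pi}\sinh(a^2\psi'\tilde\psi)\le e^{C\kappa}\big\{a^2|E_\pi\psi|^2+C(na^2)^3\big\}, \tag{A.14}
$$
where $\psi$ and $\tilde\psi$ are independent draws from $\pi$.

Let $\bar\theta_k=E_\pi\theta_k$. Given $\theta$ and the factors, the return vectors of the assets are independent. Each has Kullback–Leibler divergence at most $\log\cosh(a^2|\psi|^2)\le C(na^2)^2$ from $N(0,I)$. Their mutual information with $\theta$, given the factors, is thus at most $CJ(na^2)^2=C\kappa^2n$. Independence of the $\theta_k$ and Pinsker's inequality give $\sum_kE\bar\theta_k^2\le C\kappa^2n$.

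Let $n_k$ be the number of observations in cell $k$, so that $E\sum_kn_k^2\le2n$. Since $\bar\theta_k$ has mean zero given the factors, Cauchy–Schwarz yields
$$
E|E_\pi\psi|^2\le n+CE\sum_kn_k\bar\theta_k^2\le n(1+C\kappa).
$$
By (A.14) and $Jna^4=\kappa^2$, the Bayes risk is at least $1-\kappa^2(1+C\kappa)$. Comparison with (A.13) gives $\mathcal R_\gamma\ge1+\kappa^2/2$ for small $\kappa$.

**Step 5. The term $\sqrt\gamma$.** For $J\ge n$, repeat Step 4 with $g_\theta$ replaced by zero. The exposures are constants, so no further condition on $J$ is needed. The Bayes risk is at least $1/2$, and $L_0=1/(1+\kappa\sqrt\gamma)$. Hence $\mathcal R_0\ge c\sqrt\gamma$. **Q.E.D.**

## B Composite Non-linear Factor Models

**Proof of Theorem 5(i).** The upper bound follows from Theorem 4(ii).

For the lower bound, we spread a common risk over many neurons, each too small to be detected. By matching moments, we ensure that the cross-section reveals this risk essentially only at the $n$ sampled factor values. Take $P$ uniform and $u_i\sim N(0,I)$, and put $\delta=\frac13\min\{b-2,\ b-1-4\beta/d\}$.

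**Step 1. The prior.** Let $N=2n$. Choose distinct vectors $\omega_1,\dots,\omega_N$ with positive integer entries at most $Cn^{1/d}$. The functions $\psi_k=\sqrt2\cos(2\pi\omega_k'x)$ are orthonormal and have mean zero. Set
$$
a=cn^{-\beta/d},\qquad\kappa=\min\{a,n^{-(1+\delta)/2}\},\qquad\vartheta^2=\frac{n^{1+\delta}}{J\kappa^2}\le Cn^{-\delta}.
$$
Fix an integer $R\ge6b/\delta$ and a polynomial $q$ with
$$
\tfrac12\int_{-1}^1y^mq(y)\,dy=\mathbf 1\{m=1\},\qquad0\le m\le R. \tag{B.1}
$$
Such a polynomial exists because the Gram matrix of the monomials is invertible.

Draw $\theta\sim N(0,I_N)$, and call it *admissible* if $\vartheta\max_k|\theta_k|\sup_{[-1,1]}|q|\le1$. This has probability tending to one. If $\theta$ is not admissible, use zero in its place below. Let $J_1=N\lfloor J/(2N)\rfloor$, and form three groups of assets.

* The first group $\mathcal A$ has $J_1$ assets, with $f_j=1+\kappa y_j\psi_{k_j}$. Given $\theta$, the pairs $(k_j,y_j)$ are iid. The index $k_j$ is uniform, and $y_j$ has density $\frac12(1+\vartheta\theta_{k_j}q)$ on $[-1,1]$.
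* In the second group, each function $a\psi_k$ is the exposure of $J_1/N$ assets.
* The remaining assets have exposure zero.

All exposures lie in $\mathcal N_\beta$. Let $v_j\in\mathbb R^N$ contain the coefficients of $f_j$ on $\psi_1,\dots,\psi_N$. Then
$$
L(w)=\Big(1-\sum_{j\in\mathcal A}w_j\Big)^2+\Big|\sum_jw_jv_j\Big|^2+|w|^2. \tag{B.2}
$$

**Step 2. The linear limit.** Let $\bar v$ be the average of $v_j$ over $\mathcal A$, and put $S=\sum_{j\in\mathcal A}(v_j-\bar v)(v_j-\bar v)'$. Then $|\bar v|\le1$ and
$$
E|\bar v|^2\le\kappa^2\vartheta^2/N+\kappa^2/J_1\le Cn^\delta/J .
$$
Put $\lambda=a^2J_1/N$, so that $\lambda\le\gamma$ and $\lambda^2/\gamma\ge cn^{3\delta}$. In the basis $1,\psi_1,\dots,\psi_N$,
$$
T=\begin{pmatrix}J_1&J_1\bar v'\\J_1\bar v&\lambda I+S+J_1\bar v\bar v'\end{pmatrix}.
$$
The equation $Tc=1$ is solved by $c=(c_0,c^\perp)$, with $c^\perp=-(\lambda I+S)^{-1}\bar v$ and $c_0=1/J_1-\bar v'c^\perp$. By Lemma 2(i),
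$$
L_\gamma\le c_0+\gamma(c_0^2+|c^\perp|^2)\le C\big(1/J+\gamma|\bar v|^2/\lambda^2\big).
$$
The prior mean of $L_\gamma$ is therefore at most $C/J$.

**Step 3. A reflection that the data cannot detect.** Condition on the factors, and let $\Psi=(\psi_k(X_i))$ be the $n\times N$ design matrix. Let $z$ be the projection of $\theta$ onto the kernel of $\Psi$, and put $\tilde\theta=\theta-2z$. Then $\tilde\theta$ has the same law as $\theta$, and $|z|^2$ is chi-squared with at least $n$ degrees of freedom. With probability tending to one, both vectors are admissible and $|z|^2\ge n/2$. Fix such a pair.

For $j\in\mathcal A$ and this fixed $z$, define functions on $\mathbb R^n$ by
$$
p_\theta=E_\theta\,\phi(\cdot-\Psi v_j),\qquad\tilde p_\theta=E_\theta\big[z'v_j\,\phi(\cdot-\Psi v_j)\big],
$$
and likewise for $\tilde\theta$. The function $p_\theta$ is the density of the asset's return vector after subtracting one from each entry.

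The columns $\Psi_k$ satisfy $\kappa|\Psi_k|\le\sqrt2n^{-\delta/2}$. Expand $\phi(\cdot-\kappa y\Psi_k)$ in $y$ to order $R-1$. The remainder has $L_1$ norm at most $Cn^{-\delta R/2}\le CJ^{-3}$. The laws of $(k_j,y_j)$ under $\theta$ and $\tilde\theta$ differ by the signed density $\vartheta z_kq(y)/N$.

By (B.1), only the linear term of the expansion survives in $p_\theta-p_{\tilde\theta}$, and it vanishes because $\Psi z=0$. Only the constant term survives in $\tilde p_\theta-\tilde p_{\tilde\theta}$. Thus
$$
\|p_\theta-p_{\tilde\theta}\|_{L_1}\le CJ^{-3},\qquad\Big\|\tilde p_\theta-\tilde p_{\tilde\theta}-\frac{2\kappa\vartheta|z|^2}N\phi\Big\|_{L_1}\le C|z|J^{-3}. \tag{B.3}
$$

**Step 4. The Bayes risk.** Let $B=z'\sum_j\hat w_jv_j$. Let $E^{(j)}$ denote expectation under $\theta$ with the density $p_\theta$ of asset $j$ replaced by $\phi$. The assets are conditionally independent and the rule is bounded. Applying (B.3) one asset at a time gives
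$$
\Big|E_\theta B-E_{\tilde\theta}B-\frac{2\kappa\vartheta|z|^2}N\sum_{j\in\mathcal A}E^{(j)}\hat w_j\Big|\le\frac{C|z|}J. \tag{B.4}
$$

Put $\Lambda_\theta=(E_\theta L(\hat w))^{1/2}$. By (B.2), $|E_\theta B|\le|z|\Lambda_\theta$, and likewise for $\tilde\theta$. By convexity,
$$
\chi^2:=\int(\phi-p_\theta)^2/p_\theta\le e^{2n\kappa^2}-1\le Cn^{-\delta}.
$$
Cauchy–Schwarz gives $|E^{(j)}\hat w_j-E_\theta\hat w_j|\le\chi(E_\theta\hat w_j^2)^{1/2}$. Using (B.2) again,
$$
\sum_{j\in\mathcal A}E^{(j)}\hat w_j\ge1-(1+\chi\sqrt J)\Lambda_\theta .
$$

If the right side is below $1/2$, then $\Lambda_\theta^2\ge cn^\delta/J$. Otherwise, (B.4) gives
$$
\Lambda_\theta+\Lambda_{\tilde\theta}\ge\kappa\vartheta|z|/N-C/J\ge c\sqrt{n^\delta/J}.
$$
In both cases $\Lambda_\theta^2+\Lambda_{\tilde\theta}^2\ge cn^\delta/J$. Averaging over $\theta$ and the factors shows that the Bayes risk is at least $cn^\delta/J$. With Step 2, $\mathcal R_\gamma(\mathcal F)\ge cn^\delta$. **Q.E.D.**

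**Proof of Theorem 5(ii).**

**Step 1. Upper bounds.** It suffices to prove Lemma 1 under Assumption W.2, for $t=d$ and $K\le n/\log n$. Let $\mathcal S$ consist of the piecewise polynomials on cubes of volume of order $1/K$, and let $\bar f_j$ be the $L_2(P)$ projection of $f_j$ onto $\mathcal S$.

On each cell $Q$, a polynomial of fixed degree has at least half its maximal modulus on some subcube of volume at least $c/K\ge1/n$. Hence $\sup_Qh^2\le CK\int_Qh^2dP$. Since $P(Q)\le C/K$, the projection is bounded in the supremum norm. It also contracts the $L_2(P)$ norm. So (1) and (2) follow as before.

**Step 2. Lower bounds.** The term $\sqrt\gamma$ comes from Step 5 of the proof of Theorem 4, because the constants used there lie in $\mathcal N_\beta$.

For the other terms, consider the lattice $\{0,1/m,\dots,1-1/m\}^d$ with $N=m^d$ points. Take $m$ divisible by four and equal, up to rounding, to a large constant times $n^{1/d}$. We may assume $J\ge N\ge8n$.

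Let $x^*$ be $x$ shifted by $1/2$ in the first coordinate, modulo one. The $N/2$ functions
$$
\psi_\omega(x)=\sqrt2\cos(2\pi\omega'x-\pi/4),\qquad\omega\in\{0,\dots,m-1\}^d,\ \ \omega_1\text{ odd},
$$
form an orthonormal basis, under the uniform law on the lattice, of the functions with $h(x^*)=-h(x)$. Put $a=cm^{-\beta}$. Assign each $a\psi_\omega\in\mathcal N_\beta$ to $\lfloor2J/N\rfloor$ assets and zero to the rest. Let $u_i\sim N(0,I)$. The exposures are fixed and may be known to the rule.

Partition the lattice into blocks $\{x,y,x^*,y^*\}$, where $mx_1$ is even and $y$ is the next lattice point along the first axis. In each block, select $\{x,y^*\}$ or $\{x^*,y\}$ by an independent fair coin. Let $P$ be uniform on the selected points. Exactly one point of each neighboring pair $\{x,y\}$ and $\{x^*,y^*\}$ is selected, so Assumption W.2 holds.

The support also contains exactly one point of each pair $\{x,x^*\}$. Hence the $\psi_\omega$ form an orthonormal basis of $L_2(P)$, and
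$$
T=\lambda I,\qquad\lambda=a^2\lfloor2J/N\rfloor\asymp J/n^{1+2\beta/d}.
$$
Thus $L_0\le1/\lambda$ and $L_\gamma\le2\gamma/\lambda^2$.

At least half of the blocks contain no observation. For such a block, the coin is fair given the data, and flipping it reverses the sign of $\hat w'f$ on the selected points. Since $\frac12(1-h)^2+\frac12(1+h)^2\ge1$, the Bayes risk is at least $1/2$. Therefore $\mathcal R_0(\mathcal F)\ge\lambda/2$ and $\mathcal R_\gamma(\mathcal F)\ge\lambda^2/(4\gamma)$. **Q.E.D.**
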